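\documentclass[11pt]{article}

\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\LC}{\mathrm{LC}}
\newcommand{\IFR}{\mathrm{IFR}}
\newcommand{\DMRL}{\mathrm{DMRL}}

\title{Exact lower bounds, given a ratio of adjacent masses, on the probability that a discrete DMRL, IFR or log-concave random variable exceeds its mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $X$ be an integrable integer-valued random variable, and let $m$ be an integer with $\Exp(X)\ge m$ and $\Prb(X=m+1)\ge\gamma\cdot\Prb(X=m)$. Ai, Karagiannis, Ku\v{z}elka and Pelekis proved that $\Prb(X\ge m+1)\ge\gamma/(1+2\gamma)$ when $X$ has increasing failure rate (IFR) and $0<\gamma\le1/2$. We prove this inequality for the larger class of distributions with decreasing mean residual life (DMRL), and we determine the best possible bound for \emph{every} $\gamma>0$ in each of the DMRL, IFR and log-concave classes. For instance, the best DMRL bound for $\gamma\ge 1/2$ is
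\[
\min\left\{\frac{\sqrt{\gamma^2+4\gamma}-\gamma}{4}\,,\,\frac1e\right\}.
\]
We also determine the best bounds under the assumption $\Exp(X)\ge m+\theta$, for every $\theta\ge0$. They are given in closed form for $\gamma\le 1/2$, and as the infimum of an explicit sequence in general. As a consequence, every integrable integer-valued DMRL random variable satisfies the sharp inequality $\Prb(X>\Exp(X)-\delta)\ge\min\{\delta/(1+\delta),1/e\}$ for all $\delta>0$.
\end{abstract}

\section{Introduction}

This article is concerned with how unlikely it can be for an integer-valued random variable to exceed its mean. Log-concavity alone does not keep this probability away from zero, as a Bernoulli random variable with small parameter shows. The obstruction is local: the mass may drop abruptly just after the mean.

It is therefore natural to combine a shape constraint with a lower bound $\gamma$ on the ratio of the two masses adjacent to the mean. This was done in~\cite{AKKP} for distributions with increasing failure rate and for $\gamma\le1/2$. We solve the resulting extremal problem for all $\gamma>0$ and for three nested classes of distributions, which we now recall.

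\subsection{Notation and definitions}

Unless stated otherwise, random variables are $\bbZ$-valued and satisfy $\Exp(|X|)<\infty$. We write $x_+=\max\{0,x\}$ and, for $j\in\bbZ$,
\[
p_j=\Prb(X=j),\qquad S_j=\Prb(X\ge j),\qquad T_j=\sum_{i\ge j}S_i=\Exp\big((X-j+1)_+\big).
\]
A non-negative sequence $\{u_j\}$ is \emph{log-concave} if its support consists of consecutive integers and $u_{j+1}/u_j$ is non-increasing on that support. We call $X$ \emph{log-concave} (LC) if $\{p_j\}$ is log-concave, \emph{IFR} (increasing failure rate) if $\{S_j\}$ is, and \emph{DMRL} (decreasing mean residual life) if $\{T_j\}$ is. Since $T_{j+1}/T_j=1-S_j/T_j$, the last condition says that
\[
T_j/S_j=1+\Exp(X-j\mid X\ge j)
\]
is non-increasing on $\{j:S_j>0\}$. Tail sums of a log-concave sequence are log-concave, so
\[
\LC\subset\IFR\subset\DMRL .
\]
Both inclusions are strict. A DMRL distribution may even have gaps in its support; the uniform distribution on $\{0,2,4\}$ is an example.

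Let $\cC$ be one of these classes. For $\gamma>0$ and $\theta\ge0$ set
\begin{equation}\label{eq:B}
B_\cC(\gamma,\theta)=\inf\big\{\Prb(X\ge m+1)\,:\,X\in\cC,\ \ \Exp(X)\ge m+\theta,\ \ p_{m+1}\ge\gamma\, p_m\big\}.
\end{equation}
This does not depend on the integer $m$. We abbreviate $B_\cC(\gamma,0)$ to $B_\cC(\gamma)$. For $m=\lfloor\Exp(X)\rfloor$, the probability in~\eqref{eq:B} is $\Prb(X>\Exp(X))$. Finally, for $z\ge 0$ we let
\[
g(z)=\tfrac12\big(\sqrt{z^2+4z}-z\big),
\]
so that $g$ is the inverse of the increasing function $r\mapsto r^2/(1-r)$ on $[0,1)$.

\subsection{Related work and main results}

For continuous distributions, the bound $\Prb(X>\Exp(X))\ge1/e$ is due to Gr\"unbaum~\cite{Grunbaum} in the case of a log-concave density. For IFR lifetimes it belongs to classical reliability theory~\cite{Barlow_Marshall,Barlow_Proschan}, and sharp bounds for DMRL lifetimes with given mean were obtained by Sengupta and Das~\cite{Sengupta_Das}. Sharp tail bounds for log-concave densities with given mean and variance can be found in~\cite{Grechuk_Zabarankin,Pinelis}.

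On the integers, the constant $1/e$ survives if the threshold is lowered. The inequality
\begin{equation}\label{eq:known}
\Prb\big(X>\Exp(X)-1\big)\ge\frac1e
\end{equation}
follows from a result of Shah~\cite{Shah} when $X$ is non-negative and IFR, and was proved by Alqasem, Aravinda, Marsiglietti and Melbourne~\cite{Alqasem} when $X$ is log-concave. The work closest to ours is the following theorem, in which the threshold is not lowered.

\begin{theorem}[Ai, Karagiannis, Ku\v{z}elka and Pelekis~\cite{AKKP}]\label{thm:AKKP}
Let $0<\gamma\le1/2$. Every IFR random variable with $\Exp(X)\ge m$ and $p_{m+1}\ge\gamma\,p_m>0$ satisfies $\Prb(X\ge m+1)\ge\gamma/(1+2\gamma)$, and a log-concave distribution on three points attains equality.
\end{theorem}

For $\gamma>1/2$, Theorem~\ref{thm:AKKP} gives no more than $1/4$. Our main result removes the restriction on $\gamma$, weakens IFR to DMRL, and gives the exact answer in each of the three classes.

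\begin{theorem}\label{thm:main}
Let $\gamma>0$ and $m\in\bbZ$. The best lower bound $B_\cC(\gamma)$ on $\Prb(X\ge m+1)$, over all $X\in\cC$ with $\Exp(X)\ge m$ and $p_{m+1}\ge\gamma\,p_m$, is as follows.
\begin{enumerate}
\item[(a)] For DMRL random variables,
\[
B_{\DMRL}(\gamma)=
\begin{cases}
\dfrac{\gamma}{1+2\gamma}, & 0<\gamma\le\frac12,\\[3mm]
\dfrac{\sqrt{\gamma^2+4\gamma}-\gamma}{4}, & \frac12\le\gamma\le\frac{4}{e(e-2)}=2.048\ldots,\\[3mm]
1/e, & \gamma\ge\frac{4}{e(e-2)}.
\end{cases}
\]
\item[(b)] If $\gamma\le1/2$, then $B_{\IFR}(\gamma)=\gamma/(1+2\gamma)$. If $\gamma\ge1/2$, set $\alpha=1+1/\gamma$, let $n$ be the least positive integer with $1+\alpha+\dots+\alpha^n<n\alpha^{n+1}$, and let $r$ be the root in $(0,1)$ of
\[
r+r^2+\dots+r^n+\frac{r^{n+2}}{\gamma(1-r)}=n .
\]
Then
\[
B_{\IFR}(\gamma)=\min\left\{\frac{n}{1+\alpha+\dots+\alpha^n}\,,\,r^{n+1}\right\}.
\]
\item[(c)] If $\gamma\le1$, then $B_{\LC}(\gamma)=\gamma/(1+2\gamma)$. If $\gamma\ge1$, then
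\[
B_{\LC}(\gamma)=\sup_{n\ge1}\ \frac{n}{\sum_{j=0}^n(n+1-j)\,\gamma^{-j}}\,,
\]
and this equals $1-1/\gamma$ when $\gamma\ge2$.
\end{enumerate}
\end{theorem}

Some values, rounded to three decimals, are listed below.
\[
\begin{array}{l|cccc}
 & \gamma=1/2 & \gamma=3/4 & \gamma=1 & \gamma=2\\ \hline
\text{Theorem~\ref{thm:AKKP}} & 0.250 & 0.250 & 0.250 & 0.250\\
B_{\DMRL}(\gamma) & 0.250 & 0.284 & 0.309 & 0.366\\
B_{\IFR}(\gamma) & 0.250 & 0.292 & 0.325 & 0.421\\
B_{\LC}(\gamma) & 0.250 & 0.300 & 0.333 & 0.500
\end{array}
\]
In particular, the bound $\gamma/(1+2\gamma)$ remains true up to $\gamma=1$ for log-concave distributions, but not for IFR distributions. All the distributions that we use to prove sharpness have $p_m>0$, so adding this requirement to~\eqref{eq:B} changes none of the values.

\subsection{The position of the mean}

Theorems~\ref{thm:AKKP} and~\ref{thm:main} ignore the amount by which $\Exp(X)$ exceeds $m$. In the range of Theorem~\ref{thm:AKKP}, the gain from this information has a closed form, which is the same for the three classes.

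\begin{theorem}\label{thm:small}
Let $0<\gamma\le1/2$, $\theta\ge0$ and $\cC\in\{\LC,\IFR,\DMRL\}$. Then
\[
B_\cC(\gamma,\theta)=\min\left\{\beta\,,\,\Big(\frac{1+\theta}{2+\theta}\Big)^2,\,\frac1e\right\},
\quad\text{where}\quad
\beta=\begin{cases}
\dfrac{(1+\theta)\gamma}{1+2\gamma}, & \theta\le\frac{\gamma}{1+\gamma},\\[3mm]
g(\gamma\theta), & \frac{\gamma}{1+\gamma}\le\theta\le\frac{\gamma}{1-\gamma},\\[2mm]
\dfrac{\theta}{1+\theta}, & \theta\ge\frac{\gamma}{1-\gamma}.
\end{cases}
\]
\end{theorem}

Both theorems are deduced from a formula valid for all $\gamma$ and $\theta$. For $x\ge\gamma$ set
\[
a=a(x)=1+\frac1x,\qquad L=L(x)=\min\Big\{1+x,\frac x\gamma\Big\},\qquad \rho=\rho(x)=\frac{x}{L}=\max\Big\{\frac1a,\gamma\Big\}.
\]
Let $x_*=\gamma/(1-\gamma)$ if $\gamma<1$ and $x_*=\infty$ otherwise, so that $L=x/\gamma$ exactly when $x\le x_*$. For integers $k,n\ge0$ define
\[
A_k(x)=\begin{cases}
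a\,(1+a/L)^k, & \cC=\DMRL,\\[1mm]
a^{k+1}, & \cC=\IFR,\\[1mm]
1+\frac1x\sum_{j=0}^k\rho^{-j}, & \cC=\LC,
\end{cases}
\qquad\quad
D_n(x)=L(x)+\sum_{k=0}^{n-1}A_k(x),
\]
and
\[
F(x)=\sup_{n\ge0}\frac{n+\theta}{D_n(x)},\qquad\quad x_n=\min\big\{x\ge\gamma\,:\,D_n(x)\ge(n+\theta)A_n(x)\big\}.
\]
We shall see that the $x_n$ exist and are non-decreasing, and that $F(x_n)=1/A_n(x_n)$ whenever $x_n>\gamma$. Write $I=\{n:\gamma<x_n\le x_*\}$ and $J=\{n:x_n>x_*\}$.

\begin{theorem}\label{thm:general}
Let $\gamma>0$, $\theta\ge0$ and $\cC\in\{\LC,\IFR,\DMRL\}$.
\begin{enumerate}
\item $B_\cC(\gamma,\theta)$ is the infimum of the list $F(x_0),F(x_1),F(x_2),\ldots$, to which $F(x_*)$ is added if $x_0\le x_*<\infty$.
\item Let $\cC=\IFR$, and let $\sigma$ be the root in $(0,1)$ of $-\log\sigma=1-\sigma+\sigma/\max\{\gamma,1\}$. If $\sigma$ is added to the list, then among the $F(x_n)$ it suffices to keep those with $n\in\{0,\min I,\max I,\min J\}$, omitting the indices that do not exist. Thus $B_{\IFR}(\gamma,\theta)$ is the minimum of at most six numbers.
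\end{enumerate}
\end{theorem}

Comparison with exponential or geometric tails is a classical device of reliability theory~\cite{Barlow_Marshall}. The parameter $x=S_{m+1}/p_m$, the estimate $T_{m+1}\le S_{m+1}^2/p_{m+1}$ and the truncation of $X$ from below all come from the proof of Theorem~\ref{thm:AKKP} in~\cite{AKKP}. What we add is a family of extremal distributions for each class, indexed by $x$, together with the exact minimization over these families.

\subsection{Organization}

Theorem~\ref{thm:general} is proved in Section~\ref{sec:general}. We evaluate its formula in Sections~\ref{sec:small} and~\ref{sec:main}, which contain the proofs of Theorems~\ref{thm:small} and~\ref{thm:main}, respectively. Section~\ref{sec:applications} collects some consequences, including a sharp extension of~\eqref{eq:known}.

\section{Proof of Theorem~\ref{thm:general}}\label{sec:general}

From now on we take $m=0$. Set $Q_n=D_n/A_n-n$, so that $x_n$ is the least $x\ge\gamma$ with $Q_n(x)\ge\theta$. In each class $A_0=a$, hence $Q_0=L/a$, and $A_k(x)$ increases strictly with $k$. Its limit $A_\infty(x)$ is infinite unless $\cC=\LC$ and $\gamma>1$, in which case $A_\infty(x)=1+\frac{\gamma}{(\gamma-1)x}$. For $x\ge x_*$ we have $L=1+x=ax$ and $\rho=1/a$, and the three definitions agree:
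\begin{equation}\label{eq:geom}
A_k=a^{k+1},\qquad D_n=(1+x)\,a^n,\qquad Q_n=x-n\qquad\quad(x\ge x_*).
\end{equation}

\begin{lemma}\label{lem:basic}
The following hold in each of the three classes.
\begin{enumerate}
\item[(i)] $D_n$ is convex on $\{x:\gamma\le x\le x_*\}$ and on $\{x:x\ge x_*\}$.
\item[(ii)] $Q_n$ is continuous and increases strictly to infinity, and $Q_{n+1}<Q_n$. Hence $x_n$ exists, $x_n\le x_{n+1}$, and $Q_n(x_n)=\theta$ whenever $x_n>\gamma$.
\item[(iii)] If $Q_n(x)\le\theta$, and either $n=0$ or $Q_{n-1}(x)\ge\theta$, then $F(x)=(n+\theta)/D_n(x)$. In particular, $F(x_n)=1/A_n(x_n)$ whenever $x_n>\gamma$.
\item[(iv)] If $Q_n(x)\ge\theta$ for all $n$, then $A_\infty(x)<\infty$ and $F(x)=1/A_\infty(x)$.
\item[(v)] If $x\ge x_0$, then $1/A_\infty(x)\le F(x)\le1/a(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
On each of the two intervals, $L$ is affine and every $A_k$ is a polynomial in $1/x$ with non-negative coefficients. This proves (i), and shows that $A_k$ decreases in $x$. Hence $L/A_n$ increases strictly to infinity. For $k<n$, the ratio $A_k/A_n$ is non-decreasing in $x$. Indeed, on each interval it has one of the forms $(1+a/L)^{k-n}$, $a^{k-n}$, or $(x+u)/(x+u')$ with constants $0<u<u'$. It follows that $Q_n$ increases strictly to infinity. Moreover, $D_{n+1}/A_{n+1}<(D_n+A_n)/A_n$, which gives $Q_{n+1}<Q_n$ and proves (ii).

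Since $D_{n+1}=D_n+A_n$, the difference $\frac{n+1+\theta}{D_{n+1}}-\frac{n+\theta}{D_n}$ has the sign of $Q_n-\theta$. Also, $\frac{n+\theta}{D_n}\to1/A_\infty$ as $n\to\infty$. These two facts give (iii), (iv) and the first inequality in (v). Finally, if $x\ge x_0$ then $L\ge\theta a$, so $D_n\ge L+na\ge(n+\theta)a$.
\end{proof}

The next two lemmas show that $B_\cC(\gamma,\theta)=\inf_{x\ge x_0}F(x)$.

\begin{lemma}\label{lem:lower}
If $X\in\cC$ satisfies $\Exp(X)\ge\theta$ and $p_1\ge\gamma p_0$, then $S_1\ge F(x)$ for some $x\ge x_0$.
\end{lemma}

\begin{proof}
Set $s=S_1$. If $s=0$, then $\Exp(X)\ge0$ forces $p_0=1$, contradicting $p_1\ge\gamma p_0$. If $s=1$, then $s\ge F(x_0)$ by Lemma~\ref{lem:basic}(v). So assume $0<s<1$, and set
\[
\ell=T_1/s\ge1,\qquad \xi=s/p_0\in(0,\infty].
\]
With the conventions $a(\infty)=1$ and $L(\infty)=\infty$, we have $S_0=s\,a(\xi)$. For every $n\ge0$,
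\begin{equation}\label{eq:trunc}
n+\theta\,\le\,\Exp\big((X+n)_+\big)\,=\,T_{1-n}\,=\,s\ell+\sum_{k=0}^{n-1}S_{-k}.
\end{equation}

In all three cases $X$ is DMRL. Hence $s\ell=s+T_2\le s+\ell S_2$, that is, $\ell p_1\le s$. Therefore
\begin{equation}\label{eq:weak}
\gamma\,p_0\,\ell\le s .
\end{equation}
Likewise $\ell S_0\le T_0=S_0+s\ell$, that is, $\ell p_0\le p_0+s$. The last two inequalities say that $\ell\le\xi/\gamma$ and $\ell\le1+\xi$, so $\xi\ge\gamma$ and $\ell\le L(\xi)$. Furthermore, $\theta\le s\ell\le L(\xi)/a(\xi)$, because $s\,a(\xi)\le1$. Thus $\xi\ge x_0$. We now treat the classes separately.

Suppose that $\cC=\IFR$. The log-concavity of $\{S_j\}$ gives $S_{-k}\le s\,a(\xi)^{k+1}$. As $S_{-k}\to1>s$, this forces $\xi<\infty$. Now~\eqref{eq:trunc} yields $n+\theta\le sD_n(\xi)$ for all $n$, and so $s\ge F(\xi)$.

Suppose that $\cC=\LC$. Since $X$ is IFR, we again have $p_0>0$. Summing $p_{j+1}\le(p_1/p_0)p_j$ over $j\ge0$ gives $p_1/p_0\ge S_1/S_0=1/a(\xi)$. Hence $p_1/p_0\ge\rho(\xi)$, and log-concavity gives $p_{-j}\le p_0\,\rho(\xi)^{-j}$ for $j\ge0$. It follows that $S_{-k}\le sA_k(\xi)$, and $s\ge F(\xi)$ as before.

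Suppose that $\cC=\DMRL$. The function $L$ increases continuously from $L(\gamma)=1$ to infinity, so there is a finite $x\in[\gamma,\xi]$ with $L(x)=\ell$. If $x<x_0$, then $x_0>\gamma$ and $s\ge\theta/\ell\ge\theta/L(x_0)=F(x_0)$. If $x\ge x_0$, note that
\[
\frac{T_0}{T_1}=1+\frac{a(\xi)}{\ell}\le1+\frac{a(x)}{L(x)}.
\]
Summing a geometric progression shows that
\begin{equation}\label{eq:Ddmrl}
D_n=L\,(1+a/L)^n\qquad\quad(\cC=\DMRL).
\end{equation}
The log-concavity of $\{T_j\}$ now gives $n+\theta\le T_{1-n}\le T_1(T_0/T_1)^n\le sD_n(x)$ for all $n$, and so $s\ge F(x)$.
\end{proof}

\begin{remark}\label{rem:weak}
For $\cC=\DMRL$, the assumption $p_1\ge\gamma p_0$ was used only to obtain $s>0$ and~\eqref{eq:weak}.
\end{remark}

\begin{lemma}\label{lem:sharp}
For every $x\ge x_0$ there is an $X\in\cC$ with $\Exp(X)\ge\theta$, $p_1\ge\gamma p_0>0$ and $S_1=F(x)$.
\end{lemma}

\begin{proof}
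Set $s=F(x)>0$, evaluate all functions at $x$, and define (with $0^0=1$)
\[
S_j=s\,(1-1/L)^{j-1}\quad(j\ge1),\qquad\quad S_{-k}=\min\{1,sA_k\}\quad(k\ge0).
\]
By Lemma~\ref{lem:basic}(v), we have $S_0=sa$ and $S_{-k}\to1$. So this is the survival sequence of a $\bbZ$-valued random variable $X$, for which $p_0=s/x>0$ and $p_1=s/L=\rho\,p_0\ge\gamma p_0$. Since $T_1=sL$ and $A_k$ increases with $k$,
\[
\Exp\big(\max\{X,-n\}\big)=sL-\sum_{k=0}^{n-1}(1-sA_k)_+=\min_{0\le i\le n}\,(sD_i-i)\ge\theta .
\]
Letting $n\to\infty$ shows that $\Exp(|X|)<\infty$ and $\Exp(X)\ge\theta$.

It remains to check that $X\in\cC$. Note that $L\le1+x$ is equivalent to $1-1/L\le1/a$. Let $K\ge1$ be the least index with $sA_K>1$, and let $K=\infty$ if there is none.

If $\cC=\IFR$, the ratio $S_{j+1}/S_j$ equals $1$ for $j<-K$, lies in $[1/a,1]$ for $j=-K$, equals $1/a$ for $-K<j\le0$, and equals $1-1/L$ for those $j\ge1$ with $S_j>0$. So it is non-increasing.

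If $\cC=\LC$, then $p_j=p_0\rho^{j}$ for $-K<j\le1$, and $p_{j+1}=(1-1/L)p_j$ for $j\ge1$, where $1-1/L\le1/a\le\rho$. When $K$ is finite, $p_{-K}\le p_0\rho^{-K}$ and $p_j=0$ for $j<-K$. So $X$ is log-concave.

If $\cC=\DMRL$, the ratio $T_j/S_j$ equals $L$ for those $j\ge1$ with $S_j>0$. By~\eqref{eq:Ddmrl}, it equals $1+D_{-j}/A_{-j}=1+L/a\ge L$ for $-K<j\le0$. At $j=-K$ it equals $1+sD_K\ge1+D_K/A_K=1+L/a$, and it grows by $1$ with each further step to the left. So $X$ is DMRL.
\end{proof}

We can now prove the first assertion of Theorem~\ref{thm:general}. If $x_{n-1}<x_n$, then $Q_n\le\theta\le Q_{n-1}$ on $[x_{n-1},x_n]$, and hence
\begin{equation}\label{eq:piece}
F=(n+\theta)/D_n\qquad\text{on }[x_{n-1},x_n].
\end{equation}
By Lemma~\ref{lem:basic}(i), the minimum of $F$ on this interval is attained at an endpoint or at $x_*$. This settles the case where $x_\infty=\lim x_n$ is infinite. If $x_\infty$ is finite, Lemma~\ref{lem:basic}(iv) shows that $\cC=\LC$, that $\gamma>1$, and that $F=1/A_\infty$ is increasing on $[x_\infty,\infty)$. Moreover, $F(x_\infty)$ equals $F(x_0)$ if $x_\infty=\gamma$, and equals $\lim1/A_n(x_n)=\lim F(x_n)$ otherwise. The first assertion follows.

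\medskip

For the second assertion we use an auxiliary function. Given $s\in(0,1)$, set
\[
t=-\log s,\qquad w(N)=\frac{1}{e^{t/N}-1}\qquad(N>0).
\]
For $x>0$ we have $a(x)^{-N}\ge s$ if and only if $x\ge w(N)$. With $z=t/(2N)$, we have $w(N)=\frac12(\coth z-1)$ and $w'(N)=t^{-1}(z/\sinh z)^2$. Since $z/\sinh z$ decreases from $1$, and since $\coth z>1/z$ and $e^{2z}-1>2z$, we obtain
\begin{equation}\label{eq:w}
w\text{ is convex},\qquad w'<\frac1t,\qquad \frac Nt-\frac12<w(N)<\frac Nt .
\end{equation}

\begin{lemma}\label{lem:v}
Let $v_n=\big(\frac{n+\theta}{n+1+\theta}\big)^{n+1}$. If $k\ge0$ and $k+\theta>0$, then $\inf_{n\ge k}v_n=\min\{v_k,1/e\}$.
\end{lemma}

\begin{proof}
Take $s=\min\{v_k,1/e\}$, so that $t\ge1$. The inequality $v_n\ge s$ is equivalent to $w(n+1)-n\le\theta$. This holds for $n=k$, and its left-hand side decreases in $n$ by~\eqref{eq:w}. It remains to note that $v_n\to1/e$.
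\end{proof}

Now let $\cC=\IFR$, so that $x_n\to\infty$. For $\gamma\le x\le x_*$ and $r=1/a(x)$,
\begin{equation}\label{eq:Qifr}
Q_n(x)=\sum_{k=1}^nr^k+\frac{r^{n+2}}{\gamma(1-r)}-n .
\end{equation}
The right-hand side increases strictly with $r\in(0,1)$. At $r=s^{1/(n+1)}$ it equals $h(n+1)$, where
\[
h(N)=c\,w(N)-N+1-s,\qquad c=1-s+s/\gamma .
\]
Since $Q_n(x_n)=\theta$ and $F(x_n)=a(x_n)^{-n-1}$ for $n\in I$, we conclude that
\begin{equation}\label{eq:h}
F(x_n)\ge s\iff h(n+1)\le\theta\qquad\quad(n\in I),
\end{equation}
with equality on one side exactly when there is equality on the other. By~\eqref{eq:w}, the function $h$ is convex, and it is decreasing if $c\le t$.

Let $s$ be the minimum of the shortened list in the second assertion. We must show that $F(x_n)\ge s$ for all $n\in I\cup J$, and that $F(x_n)\to\sigma$.

Assume first that $\gamma<1$. Then $\sigma=1/e$, and $I$ is a finite set of consecutive integers. The claim for $n\in I$ follows from~\eqref{eq:h} and the convexity of $h$. For $n\in J$, \eqref{eq:geom} gives $x_n=n+\theta$ and $F(x_n)=v_n\to1/e$, and Lemma~\ref{lem:v} applies.

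Assume next that $\gamma\ge1$. Then $J$ is empty and $I$ contains all large $n$. As a function of $s$, the difference $t-c$ is strictly decreasing and vanishes at $\sigma$. Hence $s\le\sigma$ gives $c\le t$, so $h$ is decreasing and~\eqref{eq:h} yields $F(x_n)\ge s$ for all $n\in I$. Finally, let $t_n$ and $c_n$ be the values of $t$ and $c$ that correspond to the number $F(x_n)$. The equality case of~\eqref{eq:h}, combined with~\eqref{eq:w}, shows that $(n+1)(c_n/t_n-1)$ is bounded, so $c_n/t_n\to1$. The ratio $c/t$ is continuous on $(0,1)$, tends to $0$ and $\infty$ at the two endpoints, and equals $1$ only at $\sigma$. Hence $F(x_n)\to\sigma$, and Theorem~\ref{thm:general} is proved.

\section{Proof of Theorem~\ref{thm:small}}\label{sec:small}

Let $\gamma\le1/2$, so that $\gamma<x_*\le1$. For $n\ge1$, \eqref{eq:geom} gives $x_n=n+\theta$ and $F(x_n)=v_n$. By Lemma~\ref{lem:v}, the infimum of these numbers is $\min\{v_1,1/e\}$, where $v_1=\big(\frac{1+\theta}{2+\theta}\big)^2$.

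We next show that $F(x_0)=\beta$. We have $Q_0(\gamma)=\gamma/(1+\gamma)$, $Q_0(x)=x$ for $x\ge x_*$, and
\begin{equation}\label{eq:Q0}
Q_0(x)=\frac{x^2}{\gamma(1+x)}=\frac{r^2}{\gamma(1-r)}\qquad\text{for }\gamma\le x\le x_*,\text{ where }r=1/a(x).
\end{equation}
If $\theta\le\gamma/(1+\gamma)$, then $x_0=\gamma$, and~\eqref{eq:piece} gives $F(x_0)=(1+\theta)/D_1(\gamma)=(1+\theta)/(2+1/\gamma)$. Otherwise $Q_0(x_0)=\theta$ and $F(x_0)=1/a(x_0)$. This equals $g(\gamma\theta)$ if $\theta\le x_*$, and $\theta/(1+\theta)$ if $\theta\ge x_*$.

It remains to show that $F(x_*)$ can be dropped from the list when $x_0\le x_*$. In that case $x_*\in[x_0,x_1]$, and by~\eqref{eq:piece} it suffices to prove that $D_1(x_*)\le\max\{D_1(x_0),D_1(x_1)\}$. Since $D_1=L+a$,
\[
D_1(x_0)-D_1(x_*)=(x_*-x_0)\Big(\frac1{x_0x_*}-\frac1\gamma\Big),\qquad
D_1(x_1)-D_1(x_*)=(x_1-x_*)\Big(1-\frac1{x_1x_*}\Big).
\]
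If $x_0\le1-\gamma$, the first difference is non-negative. Suppose instead that $x_0>1-\gamma\ge\gamma$. Then~\eqref{eq:Q0} gives $\theta=Q_0(x_0)>\frac{(1-\gamma)^2}{\gamma(2-\gamma)}$, so $x_1=1+\theta>\frac1{\gamma(2-\gamma)}$. Also $x_*>1-\gamma$, which is equivalent to $(1-\gamma)(2-\gamma)<1$. Therefore
\[
x_1x_*>\frac{1}{(1-\gamma)(2-\gamma)}>1,
\]
and the second difference is non-negative. Theorem~\ref{thm:small} now follows from Theorem~\ref{thm:general}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

For $\gamma\le1/2$, the claimed value $\gamma/(1+2\gamma)$ is the case $\theta=0$ of Theorem~\ref{thm:small}. So let $\gamma\ge1/2$ and $\theta=0$; then $x_0=\gamma$. We shall use the sequences
\[
e_n=(1+1/n)^n\,<\,e\,<\,f_n=(1+1/n)^{n+1}.
\]
Recall that $f_n$ is decreasing, with first terms $4,\ 3.375,\ 3.160\ldots,\ 3.051\ldots,\ 2.985\ldots$. In particular, $f_n\le3+1/n$ for all $n\ge1$.

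We claim that, in each of the three classes,
\begin{equation}\label{eq:reduced}
B_\cC(\gamma)=\inf\big(\{F(\gamma)\}\cup\{F(x_n):n\in I\}\big).
\end{equation}
For $\gamma\ge1$ this is Theorem~\ref{thm:general}. Let $1/2\le\gamma<1$. In each class,
\[
A_1(\gamma)\ge1+\gamma^{-1}+\gamma^{-2}>2+\gamma^{-1}=D_1(\gamma),
\]
so $Q_1(\gamma)<0\le x_*-1=Q_1(x_*)$. Consequently
\begin{equation}\label{eq:one}
\min I=1\quad\text{and}\quad F(\gamma)=\frac{\gamma}{1+2\gamma}\qquad\quad(1/2\le\gamma<1).
\end{equation}
Let $x\ge x_*$ and $r=1/a(x)\in[\gamma,1)$, and choose $n\ge2$ with $\frac{n-1}n\le r\le\frac n{n+1}$. The function $u\mapsto nu^{n-1}(1-u)(1+2u)$ is log-concave on $(0,1)$. At $u=\frac k{k+1}$, with $k\in\{n-1,n\}$, it takes the value $(3+1/k)/f_k\ge1$. So it is at least $1$ at $u=r$, and~\eqref{eq:geom} gives
\[
F(x)\ge n(1-r)r^n\ge\frac r{1+2r}\ge F(\gamma).
\]
This proves~\eqref{eq:reduced}.

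\medskip\noindent\textbf{(a) The DMRL class.}
By~\eqref{eq:Ddmrl} we have $Q_n=Q_0-n$, and $Q_0(\gamma)<1$. Hence $F(\gamma)=1/D_1(\gamma)=\gamma/(1+2\gamma)$. For $n\ge1$ we have $L/a=n$ at $x_n$, and so
\[
F(x_n)=r_n/e_n,\qquad\text{where } r_n=1/a(x_n).
\]
Since $L\le x/\gamma$, we have $n\le r_n^2/(\gamma(1-r_n))$, that is, $r_n\ge g(n\gamma)$. Equality holds for $n=1$, because $x_1\le x_*$. Thus $F(x_1)=g(\gamma)/2$ and $F(x_n)\to1/e$. Writing $\gamma=r_1^2/(1-r_1)$ with $r_1\in[1/2,1)$, we see that $F(\gamma)\ge F(x_1)$ is equivalent to $(2r_1-1)(1-r_1)\ge0$, which is true. Moreover, $g(\gamma)/2\le1/e$ exactly when $\gamma\le\frac4{e(e-2)}$.

It therefore remains to prove that $g(n\gamma)\ge r e_n/2$ for $n\ge2$, where $r=\min\{g(\gamma),2/e\}$. Since $\gamma\ge r^2/(1-r)$ and $re_n/2<1$, it suffices to show that
\[
\frac{e_n^2}4\,(1-r)\le n\Big(1-\frac{r\,e_n}2\Big).
\]
Both sides are affine in $r\in[0,2/e]$, and the inequality holds at $r=0$ because $e^2/4<2$. At $r=2/e$ it reads
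\begin{equation}\label{eq:U}
n(U^2-U)\ge\frac{e(e-2)}4=0.488\ldots,\qquad\text{where }U=e/e_n .
\end{equation}
We use the classical Pad\'e bound $\log(1+u)\le\frac{u(6+u)}{6+4u}$ for $u\ge0$; the difference of the two sides vanishes at $0$ and has derivative $\frac{u^3}{(1+u)(3+2u)^2}$. Taking $u=1/n$ gives $\log U\ge\tau$, where $\tau=\frac3{6n+4}\le\frac3{16}$. As $n=\frac{1-4\tau/3}{2\tau}$, we obtain
\[
n(U^2-U)\ge n(e^{2\tau}-e^\tau)\ge n\Big(\tau+\frac32\tau^2+\frac76\tau^3\Big)=\frac12\Big(1+\frac{\tau(1-5\tau)}6-\frac{14}9\tau^3\Big)\ge\frac12-\frac79\Big(\frac3{16}\Big)^3>0.49 .
\]
This proves~\eqref{eq:U}, and hence (a).

\medskip\noindent\textbf{(b) The IFR class.}
Here $D_k(\gamma)=1+\alpha+\dots+\alpha^k$ and $A_k(\gamma)=\alpha^{k+1}$. So the integer $n$ in the statement is the least one with $Q_n(\gamma)<0$. It exists because $x_k\to\infty$, and it equals $\min I$ (for $\gamma<1$, see~\eqref{eq:one}). By Lemma~\ref{lem:basic}(iii) and~\eqref{eq:Qifr}, the two numbers in the statement are $F(\gamma)$ and $F(x_n)$.

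Let $s$ be their minimum, and let $t$, $c$ and $h$ be as in Section~\ref{sec:general}. Lemma~\ref{lem:basic}(v) gives $s\le F(\gamma)\le\gamma/(1+\gamma)$, and so $c\le2(1-s)$. From~\eqref{eq:h} and~\eqref{eq:w}, with $N=n+1$, we get
\[
0\ge h(N)>c\Big(\frac Nt-\frac12\Big)-N+1-s\ge N\Big(\frac ct-1\Big).
\]
Thus $c<t$, and $h$ is decreasing. By~\eqref{eq:h}, $F(x_k)\ge s$ for every $k\in I$, and (b) follows from~\eqref{eq:reduced}.

\medskip\noindent\textbf{(c) The log-concave class.}
Set $G_n=\sum_{j=0}^n\gamma^{-j}$ and $H_n=\sum_{j=0}^nj\gamma^{-j}$. For $\gamma\le x\le x_*$ we have $\rho=\gamma$, and hence
\begin{equation}\label{eq:lc}
A_n=1+\frac{G_n}x,\qquad D_n=\frac x\gamma+n+\frac{nG_n-H_n}x,\qquad A_nQ_n=\frac x\gamma-\frac{H_n}x .
\end{equation}
In particular, $x_n^2=\gamma H_n$ for $n\in I$.

Assume first that $\gamma\ge1$. The weights $\gamma^{-j}$ are non-increasing, so $H_n\le nG_n/2$. For $n\in I$ and $\gamma\le x\le x_n$, it follows that $D_n'(x)\le1/\gamma-H_n/x^2\le0$. By~\eqref{eq:piece}, the sequence $F(x_n)$ is non-decreasing, and so $B_{\LC}(\gamma)=F(\gamma)$. This is the stated supremum, because
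\[
D_n(\gamma)=G_0+\dots+G_n=\sum_{j=0}^n(n+1-j)\gamma^{-j}.
\]
If $\gamma=1$, then $Q_1(\gamma)=0$ and $F(\gamma)=1/D_1(\gamma)=1/3$. If $\gamma\ge2$, then $H_n<\gamma/(\gamma-1)^2\le\gamma$, so $Q_n(\gamma)>0$ for all $n$, and Lemma~\ref{lem:basic}(iv) gives $F(\gamma)=1-1/\gamma$.

Assume next that $1/2\le\gamma<1$. By~\eqref{eq:reduced} and~\eqref{eq:one}, we must show that $F(x_n)\ge\gamma/(1+2\gamma)$ for $n\in I$. By~\eqref{eq:lc}, this is equivalent to
\[
\frac{G_n^2}{H_n}\le\frac{(1+\gamma)^2}\gamma .
\]
Equality holds for $n=1$. The right-hand side is at least $4$, so it suffices to prove that $G_n^2/H_n\le4$ when $n\in I$ and $n\ge2$. For such $n$ we have $x_*-n=Q_n(x_*)\ge0$, that is, $\gamma\ge\frac n{n+1}$.

Let $Z$ take the value $j\in\{0,\dots,n\}$ with probability $\gamma^{-j}/G_n$. For every $\gamma\le1$ we have $\Exp(Z)\ge n/2$ and $\Var(Z)\le n^2/4$, and therefore
\[
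\gamma\,\frac{d}{d\gamma}\log\frac{G_n^2}{H_n}=\frac{\Exp(Z^2)}{\Exp(Z)}-2\,\Exp(Z)=\frac{\Var(Z)-(\Exp(Z))^2}{\Exp(Z)}\le0 .
\]
So we only need to consider $\gamma=\frac n{n+1}$. There $G_n=n(f_n-1)$ and $H_n=n(n+1)$, whence
\[
\frac{G_n^2}{H_n}=\frac n{n+1}\,(f_n-1)^2 .
\]
This equals $3.76\ldots$, $3.50\ldots$ and $3.36\ldots$ for $n=2,3,4$, and it is less than $4$ for $n\ge5$ because $f_n<3$. The proof of Theorem~\ref{thm:main} is complete.

\section{Some applications}\label{sec:applications}

Letting $\gamma$ be small in Theorem~\ref{thm:small} gives a bound that involves no ratio of masses.

\begin{corollary}\label{cor:slack}
If $X$ is DMRL and $\delta>0$, then
\[
\Prb\big(X>\Exp(X)-\delta\big)\ge\min\Big\{\frac\delta{1+\delta}\,,\,\frac1e\Big\}.
\]
For every $\delta$ the bound is best possible, even among geometric distributions.
\end{corollary}

\begin{proof}
Translate $X$ so that $\lfloor\Exp(X)-\delta\rfloor=0$. Then the probability in question is $S_1$, and it is positive because $\Exp(X)\ge\delta$. Choose $\gamma\in(0,1/2]$ so small that $\gamma/(1-\gamma)\le\delta$ and that~\eqref{eq:weak} holds. Remark~\ref{rem:weak}, Theorem~\ref{thm:small} and Lemma~\ref{lem:v}, all with $\theta=\delta$, give
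\[
S_1\ge\inf_{x\ge x_0}F(x)=B_{\DMRL}(\gamma,\delta)=\min\{v_0,v_1,1/e\}=\min\{v_0,1/e\},
\]
and $v_0=\delta/(1+\delta)$. A geometric random variable on $\{0,1,\ldots\}$ with mean $n+\delta$ satisfies $\Prb(X>n)=v_n$. Taking $n=0$ and $n\to\infty$ proves sharpness.
\end{proof}

Thus~\eqref{eq:known} holds for all DMRL random variables, and the shift $1$ in it can be reduced to $1/(e-1)=0.581\ldots$, but no further. The expression $\min\{\delta/(1+\delta),1/e\}$ is familiar from Feige's problem on sums of independent non-negative random variables~\cite{Feige}, which was the motivation for~\cite{Alqasem}.

The applications in~\cite{AKKP} rest mostly on the fact that, for IFR distributions, a ratio of at least $1/2$ gives the bound $1/4$. A smaller ratio suffices whenever the mean is not an integer.

\begin{corollary}
Let $X$ be DMRL, and set $m=\lfloor\Exp(X)\rfloor$ and $\theta=\Exp(X)-m$. Each of the following conditions implies that $\Prb(X>\Exp(X))\ge1/4$:
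\begin{enumerate}
\item[(a)] $\theta\le1/4$ and $p_{m+1}\ge p_m/(2+4\theta)$;
\item[(b)] $1/4\le\theta\le1/3$ and $p_{m+1}\ge p_m/(12\theta)$;
\item[(c)] $\theta\ge1/3$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a) and (b), apply Theorem~\ref{thm:small} with $\gamma=1/(2+4\theta)$ and $\gamma=1/(12\theta)$, respectively. These fall under the first and the second case in the definition of $\beta$, and both give $\beta=1/4$. For (c), apply Corollary~\ref{cor:slack} with $\delta=\theta$.
\end{proof}

In the other direction, ratios above $1/2$ give constants above $1/4$.

\begin{corollary}
Set $m=\lfloor\Exp(X)\rfloor$.
\begin{enumerate}
\item[(a)] If $X$ is log-concave and has a mode larger than $\Exp(X)$, then $\Prb(X>\Exp(X))\ge1/3$, and this constant is best possible.
\item[(b)] If $X$ is Poisson, negative binomial with shape parameter at least $1$, or negative hypergeometric (the last two counting failures), and $m\ge1$, then $\Prb(X>\Exp(X))\ge\frac m{3m+1}$.
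\end{enumerate}
\end{corollary}

\begin{proof}
In (a) we have $p_{m+1}\ge p_m$, so Theorem~\ref{thm:main}(c) applies with $\gamma=1$. The uniform distribution on three consecutive integers attains equality. For (b), it is shown in the proof of~\cite[Corollary~5]{AKKP} that these distributions are log-concave and satisfy $p_{m+1}\ge\frac m{m+1}\,p_m$. Theorem~\ref{thm:main}(c) then applies with $\gamma=\frac m{m+1}$.
\end{proof}

For $m\ge2$, part (b) improves the constant $1/4$ obtained in~\cite{AKKP}. We do not claim that it is optimal for these particular families.

\begin{remark}
The DMRL assumption cannot be weakened to the standard NBUE condition, which requires of a non-negative $X$ that $\Exp(X-j\mid X\ge j)\le\Exp(X)$ whenever $j\ge0$ and $S_j>0$. For an integer $k\ge3$, let $X$ take the values $k$ and $2k$ with probabilities $1-1/k$ and $1/k$. Then $X$ is NBUE, its mean is $m=k+1$, and $p_{m+1}=p_m=0$. So the constraints in~\eqref{eq:B} hold with $\theta=0$ for every $\gamma$, while $\Prb(X\ge m+1)=1/k$.
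\end{remark}

\end{document}
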